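\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{counterex}{Counter-Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\diag}{\mathrm{diag}}
\newcommand{\hn}[1]{\lVert #1 \rVert_H}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{Convergence of an implicit HOTS algorithm\\ at a rate set by the longest cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tomlin's HOTS algorithm ranks web pages by balancing the adjacency matrix of the web graph. Each of its iterations can be read as one step of the power method for a PageRank problem, followed by a geometric mean. We ask what happens when this PageRank problem is solved exactly.

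We prove that the resulting implicit algorithm multiplies the optimality gap by at most $\cos(\pi/\ell)$ at every iteration, where $\ell$ is the length of a longest cycle of the graph. This holds for every irreducible matrix and every starting point, and the constant is best possible for every graph. The scores converge geometrically in Hilbert's metric, with constants that depend only on the dimension. For the effective HOTS model, we obtain a factor that is again independent of the entries, unless the flow $1-\alpha$ through the artificial node is the reciprocal of an integer. These values are true exceptions.

The proof rests on a sharp cyclic inequality. It also shows that breaking detailed balance multiplies the Donsker--Varadhan rate function of a finite Markov chain by at most $1/(1-\cos(\pi/\ell))$, and that this bound is attained.
\end{abstract}

\section{Introduction}

Link-based rankings of web pages start from a model of the traffic on the web graph. In PageRank~\cite{BrinPage}, the transition probabilities of the surfers are prescribed and one computes their stationary distribution. In Tomlin's HOTS model~\cite{Tomlin}, the traffic is a circulation of maximal entropy and the scores are read from the dual variables. This paper is about a relation between the two computations.

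Let $A$ be the possibly weighted adjacency matrix of a strongly connected graph. The dual of the ideal HOTS problem is the minimization of
\[
\theta(p)=\sum_{i,j}A(p)_{ij}\,,\qquad\text{where }A(p)_{ij}=A_{ij}e^{p_i-p_j}\enspace.
\]
A point $p^*$ is optimal when each row sum of $A(p^*)$ equals the corresponding column sum, so this is the matrix balancing problem. The vector $e^{p^*}$ is the HOTS vector, and we write $\theta^*=\theta(p^*)$. Fercoq~\cite{Fercoq} proved that Tomlin's algorithm converges when $A+A^T$ is primitive, identified its asymptotic rate as a second eigenvalue, and showed that $\theta$ is a Lyapunov function. He also treated the effective model, designed for graphs that are not strongly connected.

The known linear rates for scaling iterations of this kind depend on the entries of the matrix. The rate of HOTS can be arbitrarily close to $1$ for $2\times2$ matrices. Coordinate descent, which is Osborne's algorithm~\cite{Osborne}, reaches accuracy $\epsilon$ in a number of sweeps polynomial in $1/\epsilon$~\cite{AP,CAD}, but it needs $\Omega(\epsilon^{-1/2})$ steps on some $4\times4$ matrices~\cite{ORY}. For the Sinkhorn--Knopp algorithm, He~\cite{He} recently obtained a global linear rate. His iteration bound is inversely proportional to a spectral gap and linear in the initial distance to the solution. Methods of a different nature achieve a logarithmic dependence on $1/\epsilon$ without a spectral assumption: box-constrained Newton and interior point methods~\cite{CMTV,CKLPPS}, whose bounds involve the size of the entries or of the solution, and combinatorial algorithms for separable convex programs~\cite{HS,KM}.

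Our starting point is the proof of the Lyapunov property in~\cite{Fercoq}, which writes the new iterate as the midpoint of the current iterate and an auxiliary point. This point has a simple meaning. Let $r$ be the vector of row sums of $A(p)$ and let $P=\diag(r)^{-1}A(p)$ be the transition matrix of the surfers. Then a HOTS iteration reads
\begin{equation}\label{eq:hots}
p\leftarrow p+\tfrac12\log\frac{P^Tr}{r}\enspace,
\end{equation}
with elementwise operations. Thus HOTS performs a single step of the power method for the PageRank of $P$. \emph{What happens if one computes this PageRank exactly?} We replace $P^Tr$ in~\eqref{eq:hots} by the stationary distribution of $P$ and call the result the implicit HOTS algorithm.

We show that the dependence on the entries then disappears. If $\ell$ is the length of a longest cycle of the graph, the iterates satisfy
\[
\theta(p^{k+1})-\theta^*\leq\cos(\pi/\ell)\,\big(\theta(p^k)-\theta^*\big)
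\]
from any starting point (Theorem~\ref{thm:main}). There is no step size, no line search and no primitivity assumption. For each graph, $\cos(\pi/\ell)$ is exactly the worst factor over all weights. Since $\theta$ hardly sees pages with little traffic, we study the scores separately. We prove that they all reach relative accuracy $\epsilon$ from an initial distance $D$ in $O(\log(2+D/\epsilon))$ iterations, with a constant that depends only on the number of pages (Theorem~\ref{thm:uniform}). As far as we know, neither kind of bound was available for a fixed point scaling iteration. We then extend the first bound to the effective model (Theorem~\ref{thm:eff}). Finally, we deduce the largest gain that nonreversibility can bring to the large deviations of a Markov chain (Theorem~\ref{thm:dv}). These are results on rates of convergence. Each iteration solves a linear system, and we do not claim to improve the running time of~\cite{CKLPPS}.

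The closest earlier work comes from algebraic combinatorics. Without the factor $\frac12$, the implicit iteration is the $R$-system of Galashin and Pylyavskyy~\cite{GP}, a generalization of birational rowmotion. They showed that it conserves $\theta$ and that its only positive fixed point is the minimizer of $\theta$~\cite[Propositions 5.2--5.4]{GP}. Hence it does not converge unless it starts at the solution. Sequences of stationary distributions have also been used for self-validating web rankings~\cite{AGN} and for estimating choice models~\cite{MG}. The angle $\pi/\ell$ appears in the theorem of Kellogg and Stephens~\cite{KS} on the eigenvalues of a nonnegative matrix with a given graph. That linear phenomenon accounts for the asymptotic rate (Proposition~\ref{prop:local}), while the global rate requires a nonlinear inequality (Lemma~\ref{lem:cyclic}).

Section~\ref{sec:tools} gathers the classical results that we use. Section~\ref{sec:ideal} defines the algorithm and determines its global rate, and Section~\ref{sec:scores} deals with the scores. The effective model is the subject of Section~\ref{sec:eff}, and Markov chains that of Section~\ref{sec:dv}.

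\section{Circulations and Markov chains}
\label{sec:tools}

The graph of a nonnegative matrix $B$ of order $n$ has an arc $(i,j)$ whenever $B_{ij}>0$. Cycles are directed and simple, and a loop is a cycle of length $1$. We denote by $\abs{C}$ the length of a cycle $C$ and by $1_C$ its adjacency matrix. A nonnegative matrix $F$ is a \emph{circulation} if $F\one=F^T\one$. We set $\hn{u}=\max_iu_i-\min_iu_i$, so that $\hn{p-q}$ is the distance between $e^p$ and $e^q$ in Hilbert's projective metric. Irreducible matrices have order $n\geq2$.

\begin{proposition}[\cite{EHRS}]
If $A$ is irreducible, then $\theta$ has a minimizer, unique up to an additive constant. A point $p$ is a minimizer if and only if $A(p)$ is a circulation.
\end{proposition}

\begin{proposition}[Flow decomposition, see~\cite{AMO}]\label{prop:decomp}
Every circulation can be written $\sum_Cw_C1_C$ with $w_C>0$, where the sum runs over at most $n^2$ cycles of its graph.
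\end{proposition}

Let $\tau_i(B)$ be the sum, over the spanning trees directed towards $i$, of the product of the entries of $B$ on the $n-1$ arcs of the tree. It does not depend on the diagonal of $B$.

\begin{theorem}[Markov chain tree theorem, see~\cite{AT}]\label{thm:tree}
If $B$ is irreducible, then $\tau(B)$ is, up to a factor, the only positive vector $\tau$ such that $\diag(\tau)B$ is a circulation.
\end{theorem}

The following perturbation bound can be read from the definition of $\tau$.

\begin{corollary}[\cite{OCinneide}]\label{cor:pert}
Let $B$ and $B'$ be irreducible with the same graph. If $\abs{\log(B'_{ij}/B_{ij})}\leq\delta$ on every arc, then $\hn{\log\tau(B')-\log\tau(B)}\leq2(n-1)\delta$.
\end{corollary}

Our last tool comes from the Erd\H{o}s--Mordell inequality for polygons. We include its short proof.

\begin{proposition}[\cite{Lenhard}]\label{prop:lenhard}
Let $m\geq2$, $x_1,\dots,x_m\geq0$ and $x_{m+1}=x_1$. If $\varphi_1+\dots+\varphi_m=\pi$, then
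\[
\sum_{j=1}^m\sqrt{x_jx_{j+1}}\cos\varphi_j\leq\cos(\pi/m)\sum_{j=1}^mx_j\enspace.
\]
\end{proposition}

\begin{proof}
Let $\zeta_j=\sqrt{x_j}\,e^{\mathrm{i}(\varphi_1+\dots+\varphi_{j-1})}$ and $S\zeta=(\zeta_2,\dots,\zeta_m,-\zeta_1)$. The left-hand side is $\mathrm{Re}(\bar\zeta^TS\zeta)$. The matrix $S$ is unitary and $S^m=-I$, so its eigenvalues have real part at most $\cos(\pi/m)$.
\end{proof}

\section{The ideal implicit HOTS algorithm}
\label{sec:ideal}

In this section and the next, $A$ is irreducible and $\ell\in\{2,\dots,n\}$ is the length of a longest cycle of its graph. With $y=e^p$, Tomlin's iteration is
\[
y_i\leftarrow\Big(\frac{\sum_jA_{ji}y_j}{\sum_lA_{il}y_l^{-1}}\Big)^{1/2}\enspace.
\]
This agrees with~\eqref{eq:hots}, because $P^Tr$ is the vector of column sums of $A(p)$.

\begin{algorithm}[ht]
\caption{Ideal implicit HOTS algorithm}\label{alg:ideal}
Choose any $p^0\in\R^n$. At iteration $k$, set $r=A(p^k)\one$, compute the stationary distribution $\nu$ of the stochastic matrix $\diag(r)^{-1}A(p^k)$, and set
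\[
p^{k+1}_i=p^k_i+\tfrac12\log(\nu_i/r_i)\enspace.
\]
\end{algorithm}

The matrix $\diag(\nu/r)A(p^k)$ is a circulation. By Theorem~\ref{thm:tree}, and up to additive constants that play no role, we have $p^{k+1}=T(p^k)$ with
\[
T(p)=p+\tfrac12\log\tau(A(p))\enspace.
\]
In multiplicative form, the new score vector is $\sqrt{yz}$, where $z=y\,\tau(A(p))$ solves
\[
y_iz_i=\frac{\sum_jA_{ji}z_j}{\sum_lA_{il}y_l^{-1}}\enspace.
\]
Tomlin's iteration has $y_j$ in place of $z_j$ in the numerator, which explains the word implicit. The map $y^{-1}\mapsto z^{-1}$ is the $R$-system of~\cite{GP}.

When the graph is a single cycle, an iteration replaces the weight of each arc by its geometric mean with the weight of the next arc. The next lemma settles this case.

\begin{lemma}\label{lem:cyclic}
Let $m\geq2$, let $x_1,\dots,x_m>0$ have geometric mean $g$, and let $x_{m+1}=x_1$. Then
\begin{equation}\label{eq:cyclic}
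\sum_{j=1}^m\sqrt{x_jx_{j+1}}-mg\leq\cos(\pi/m)\Big(\sum_{j=1}^mx_j-mg\Big)\enspace,
\end{equation}
and $\cos(\pi/m)$ cannot be replaced by a smaller constant.
\end{lemma}

\begin{proof}
The numbers $b_j=\sqrt{x_jx_{j+1}}$ also have geometric mean $g$. For $0<t\leq\min_jb_j$, let $\varphi_j=2\arcsin\sqrt{t/b_j}\in(0,\pi]$. The sum of these angles is continuous in $t$, tends to $0$ with $t$, and exceeds $\pi$ for $t=\min_jb_j$. We choose $t$ so that it equals $\pi$.

For every $j$ we have $t=b_j\sin^2(\varphi_j/2)$. Taking the geometric mean of these equalities and using the concavity of $\log\sin$, we get
\[
2t=2g\prod_j\sin(\varphi_j/2)^{2/m}\leq2g\sin^2\frac{\pi}{2m}=g\,(1-\cos(\pi/m))\enspace.
\]
As $b_j=b_j\cos\varphi_j+2t$, Proposition~\ref{prop:lenhard} gives
\[
\sum_jb_j\leq\cos(\pi/m)\sum_jx_j+mg\,(1-\cos(\pi/m))\enspace,
\]
which is~\eqref{eq:cyclic}.

Now take $x_j=\sin^2(\pi j/m)$ for $j<m$ and let $x_m$ tend to $0$. In the limit, $g=0$ and $\sqrt{x_{j-1}}+\sqrt{x_{j+1}}=2\cos(\pi/m)\sqrt{x_j}$ for $j<m$, where $x_0=x_m$. Multiplying by $\sqrt{x_j}$ and summing shows that~\eqref{eq:cyclic} becomes an equality.
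\end{proof}

\begin{remark}
The limit case $g=0$ is an inequality of Fan, Taussky and Todd~\cite{FTT}, and the case $m=3$ is a known consequence of Schur's inequality. The idea of attaching a well-chosen phase to a positive function is borrowed from the study of interpolation inequalities on the circle~\cite{DELL}.
\end{remark}

The matrix $A(p)$ is not a circulation, so it cannot be decomposed into cycles with constant weights. The stationary flow of its Markov chain can. This is what reduces a general graph to single cycles.

\begin{lemma}\label{lem:key}
Let $B$ be irreducible and $x=\tau(B)^{-1}$. Suppose that the circulation $F=\diag(\tau(B))B$ is written $\sum_Cw_C1_C$ with $w_C>0$ and $\abs C\leq\ell$. Set
\[
M_C=w_C\,\abs{C}\Big(\prod_{i\in C}x_i\Big)^{1/\abs C}\,,\qquad M=\sum_CM_C\enspace.
\]
\begin{itemize}
\item[(i)] Let $q\in\R^n$, let $t$ be a real function on the arcs, and let $t_C$ be its average over $C$. Then
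\[
\sum_{i,j}B_{ij}e^{q_i-q_j+t_{ij}}\geq\sum_CM_Ce^{t_C}\enspace.
\]
\item[(ii)] For $q=\frac12\log\tau(B)$,
\[
\sum_{i,j}B_{ij}e^{q_i-q_j}-M\leq\cos(\pi/\ell)\Big(\sum_{i,j}B_{ij}-M\Big)\enspace.
\]
\end{itemize}
\end{lemma}

\begin{proof}
As $B_{ij}=F_{ij}x_i$, the left-hand side of (i) equals $\sum_Cw_C\sum_{(i,j)\in C}x_ie^{q_i-q_j+t_{ij}}$. We apply the arithmetic-geometric mean inequality to each inner sum. The differences $q_i-q_j$ cancel along $C$, and (i) follows.

In (ii), we have $B_{ij}e^{q_i-q_j}=F_{ij}\sqrt{x_ix_j}$. Thus (ii) is the sum of the inequalities~\eqref{eq:cyclic} for the cycles $C$, with weights $w_C$. Here we use that the last factor in~\eqref{eq:cyclic} is nonnegative, that $\cos(\pi/\abs C)\leq\cos(\pi/\ell)$, and that a loop contributes $0$ to both sides.
\end{proof}

\begin{theorem}\label{thm:main}
For every irreducible matrix $A$ and every $p\in\R^n$,
\begin{equation}\label{eq:main}
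\theta(T(p))-\theta^*\leq\cos(\pi/\ell)\,\big(\theta(p)-\theta^*\big)\enspace.
\end{equation}
For every strongly connected graph, $\cos(\pi/\ell)$ is the smallest constant for which~\eqref{eq:main} holds for all matrices with this graph.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:key} to $B=A(p)$, with a decomposition given by Proposition~\ref{prop:decomp}. Part (i) with $t=0$ gives $M\leq\theta^*$. With $c=\cos(\pi/\ell)$, part (ii) then gives
\[
\theta(T(p))\leq c\,\theta(p)+(1-c)M\leq c\,\theta(p)+(1-c)\theta^*\enspace.
\]

For the second statement, let $C$ be a longest cycle of the graph and let $F^0$ be a circulation that is positive exactly on the arcs of the graph. Let $x$ be a positive vector that is not constant on $C$, with geometric mean $g$ on $C$. For $\eta>0$, take $A=\diag(x)(1_C+\eta F^0)$, so that $\tau(A)$ is proportional to $x^{-1}$. As $\eta\to0$,
\[
\theta(0)\to\sum_{i\in C}x_i\,,\qquad\theta(T(0))\to\sum_{(i,j)\in C}\sqrt{x_ix_j}\,,\qquad\theta^*\to\ell g\enspace.
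\]
For the last limit, $\theta^*\geq\ell g$ by the arithmetic-geometric mean inequality, and $\theta(q)\to\ell g$ for a fixed $q$ such that $x_ie^{q_i-q_j}=g$ along $C$. We conclude by the optimality of the constant in Lemma~\ref{lem:cyclic}.
\end{proof}

\begin{remark}
Since $\cos(\pi/\ell)\leq e^{-\pi^2/(2\ell^2)}$, the gap is multiplied by at most $\epsilon$ after $\lceil 2\pi^{-2}\ell^2\log(1/\epsilon)\rceil$ iterations. If $\ell=2$, one iteration gives the exact solution. This covers tridiagonal matrices, and in particular the $2\times2$ example of~\cite{Fercoq} on which HOTS has rate $0.9993$. If $\log\tau$ is only computed within $\eta$ for $\hn{\cdot}$, the new value of $\theta$ is at most $e^{\eta/2}\theta(T(p))$.
\end{remark}

\section{Convergence of the scores}
\label{sec:scores}

We now estimate $\hn{p^k-p^*}$. Let $\rho=A(p^*)/\theta^*$ be the optimal traffic and let $\phi(t)=e^t-1-t$. This function is nonnegative, and $\phi(t)\geq t^2/2$ for $t\geq0$. Since $\rho$ is a circulation of mass $1$,
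\begin{equation}\label{eq:bregman}
\theta(p^*+u)/\theta^*-1=\sum_{i,j}\rho_{ij}\,\phi(u_i-u_j)\enspace.
\end{equation}
This identity gives a first bound, which is polynomial in the size of the input.

\begin{corollary}\label{cor:kappa}
Let $\kappa$ be the sum of the entries of $A$ divided by its smallest positive entry. If $p^0=0$, then for $k\geq1$,
\[
\hn{p^k-p^*}^2\leq2n^2\kappa^{\ell+1}\cos(\pi/\ell)^k\enspace.
\]
\end{corollary}

\begin{proof}
The product of the entries of $A(p)$ along a cycle does not depend on $p$. Hence $\theta^*$ is at least the smallest positive entry of $A$, and $\theta(0)/\theta^*\leq\kappa$. As $\theta^*\leq\theta(0)$, the product of the entries of $\rho$ along a cycle is at least $\kappa^{-\ell}$, so $\rho_{ij}\geq\kappa^{-\ell}$ on every arc. Let $u=p^k-p^*$. A path from a node where $u$ is maximal to a node where it is minimal has an arc with $u_i-u_j\geq\hn u/n$. We keep only this arc in~\eqref{eq:bregman} and apply Theorem~\ref{thm:main}.
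\end{proof}

Next, we bound the asymptotic rate and compare it with that of HOTS. Let $d=\rho\one$. By~\cite{Fercoq}, the Jacobian matrix of the HOTS iteration at $p^*$ is $\frac12\diag(d)^{-1}(\rho+\rho^T)$. We denote by $\lambda_2$ its second largest eigenvalue.

\begin{proposition}\label{prop:local}
Every eigenvalue $\lambda$ of $\nabla T(p^*)$, acting on vectors modulo constants, satisfies
\[
\abs\lambda\leq\min\Big\{\cos(\pi/\ell),\ \sqrt{(1+\lambda_2)/2}\Big\}\enspace.
\]
If all the cycles have length $\ell$, the spectral radius is $\cos(\pi/\ell)$, whatever the entries of $A$.
\end{proposition}

\begin{proof}
Let $L=\diag(d)-\rho$. We have $T(p^*+u)=p^*+(u+u')/2$, where $u'$ is such that the matrix $(\rho_{ij}e^{u'_i-u_j})$ is a circulation. To first order, this condition reads $L^Tu'=-Lu$. An eigenvector $u$ therefore satisfies $(2\lambda-1)L^Tu=-Lu$. We normalize it by $\sum_id_iu_i=0$ and $\sum_id_i\abs{u_i}^2=1$, and we set $\zeta=\bar u^TLu$. Then $\mathrm{Re}\,\zeta\geq1-\lambda_2>0$ and $(2\lambda-1)\bar\zeta=-\zeta$, whence $\abs\lambda=\abs{\mathrm{Im}\,\zeta}/\abs\zeta$.

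By Proposition~\ref{prop:decomp}, $L$ is a positive combination of the normal matrices $\diag(1_C\one)-1_C$. Their nonzero eigenvalues are of the form $1-e^{2\mathrm i\pi j/\abs C}$ and lie in the convex cone $\abs{\arg z}\leq\pi/2-\pi/\ell$. So does $\zeta$, which gives the first bound. Moreover $\abs{1-\zeta}=\abs{\bar u^T\rho u}\leq1$, that is, $\abs\zeta^2\leq2\,\mathrm{Re}\,\zeta$. Hence $\abs\lambda^2\leq1-\frac12\mathrm{Re}\,\zeta$, which gives the second bound.

If all the cycles have length $\ell$, the graph has period $\ell$. With $\omega=e^{2\mathrm i\pi/\ell}$, there is a nonzero vector $u$ such that $u_j=\omega u_i$ on every arc $(i,j)$. Then $Lu=(1-\omega)\diag(d)u$ and $L^Tu=(1-\bar\omega)\diag(d)u$, so that $u'=\omega u$ and $\lambda=(1+\omega)/2$.
\end{proof}

The remaining estimates involve neither $\kappa$ nor a neighborhood of $p^*$. The first one shows that the length of a step is a reliable stopping criterion for all the scores.

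\begin{proposition}\label{prop:step}
The map $T$ is $n$-Lipschitz for $\hn\cdot$, and for all $p$,
\[
\frac{\hn{T(p)-p}}{n-1}\leq\hn{p-p^*}\leq(n-1)\hn{T(p)-p}\enspace.
\]
\end{proposition}

\begin{proof}
By Corollary~\ref{cor:pert}, $p\mapsto T(p)-p$ is $(n-1)$-Lipschitz. This proves the first two claims. For the last one, write $A(p)=\diag(x)F$ with $F$ a circulation, so that $\hn{\log x}=2\hn{T(p)-p}$. Let $\gamma$ be the gap between two consecutive values of the coordinates of $p^*-p$, and let $S$ be the set of nodes above this gap. Let $\Gamma>0$ be the flow of $F$ out of $S$, which is also its flow into $S$. The flow of $A(p^*)$ out of $S$ is at least $e^\gamma\Gamma\min_i x_i$, and its flow into $S$ is at most $e^{-\gamma}\Gamma\max_i x_i$. These two flows are equal, so $2\gamma\leq\hn{\log x}$. There are at most $n-1$ gaps.
\end{proof}

Far from the solution, Theorem~\ref{thm:main} only shows that $\log\theta$ decreases by a constant at each iteration. It actually decreases geometrically.

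\begin{lemma}\label{lem:log}
Let $\Lambda_k=\log(\theta(p^k)/\theta^*)$. There is $\beta<1$, depending only on $n$, such that $\Lambda_{n-1}\leq\beta\Lambda_0$.
\end{lemma}

\begin{proof}
Let $B^k=A(p^k)/\theta(p^0)$. By Theorem~\ref{thm:main}, the sum of its entries is at most $1$. With $\tau=\tau(B^k)$, conservation of the flow at node $j$ gives $\tau_iB^k_{ij}\leq\tau_j\sum_lB^k_{jl}$. Therefore
\[
(B^{k+1}_{ij})^2=(B^k_{ij})^2\,\frac{\tau_i}{\tau_j}\leq B^k_{ij}\sum_lB^k_{jl}\leq B^k_{ij}\,\min\{1,\ n\max_lB^k_{jl}\}\enspace.
\]
Let $W_k(s)$ be the largest product of the entries of $B^k$ along a walk with $s$ arcs. We use the second term of the minimum for the last arc of a walk, and the first term for the other arcs. This gives $W_{k+1}(s)^2\leq nW_k(s+1)$ and, by induction,
\[
\big(W_{n-1}(1)/n\big)^{2^{n-1}}\leq W_0(n)/n\enspace.
\]
A walk with $n$ arcs contains a cycle. Along a cycle, $B^0$ has the same product as $A(p^*)/\theta(p^0)$, so $W_0(n)\leq e^{-\Lambda_0}$. On the other hand, $W_{n-1}(1)\geq n^{-2}e^{\Lambda_{n-1}-\Lambda_0}$. We obtain
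\[
\Lambda_{n-1}\leq(1-2^{1-n})\Lambda_0+3\log n\enspace.
\]
Let $\bar\Lambda=3\cdot2^n\log n$. If $\Lambda_0\geq\bar\Lambda$, this is at most $(1-2^{-n})\Lambda_0$.

Otherwise, let $c=\cos(\pi/n)$ and $\chi(t)=\log(1-c+ce^t)$, a convex function with $\chi(0)=0$. Theorem~\ref{thm:main} gives $\Lambda_{n-1}\leq\Lambda_1\leq\chi(\Lambda_0)\leq\Lambda_0\,\chi(\bar\Lambda)/\bar\Lambda$, and $\chi(\bar\Lambda)<\bar\Lambda$.
\end{proof}

\begin{theorem}\label{thm:uniform}
For every $n\geq2$, there are constants $K_n$ and $q_n\in(0,1)$ such that, for every irreducible matrix $A$ of order $n$, every $p^0$ and every $k$,
\[
\hn{p^k-p^*}\leq K_n\,q_n^k\,\hn{p^0-p^*}\enspace.
\]
\end{theorem}

\begin{proof}
We argue by induction on $n$. For $n=2$, one iteration reaches $p^*$. For $n\geq3$, we show that the ratio of the scores of two well-chosen pages converges, and then we merge these pages.

Neither $T$ nor $p^*$ depends on the diagonal of $A$, so we set it to zero. Replacing $A$ by $A(p^*)/\theta^*$ only translates the iterates. We may thus assume that $A$ is a circulation of mass $1$ without loops and that $p^*=0$. Let $D=\hn{p^0}$. Below, $K$ and $q<1$ denote positive constants that depend only on $n$, and $K$ may change from line to line.

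By Proposition~\ref{prop:decomp}, there is a cycle $C$ on which the entries of $A$ are at least $n^{-3}$. Let $h_k=\max_{(i,j)\in C}(p^k_i-p^k_j)\geq0$. If $\Lambda_k\leq1$, then~\eqref{eq:bregman} gives $h_k^2\leq4n^3\Lambda_k$. In all cases $e^{\Lambda_k}\geq n^{-3}e^{h_k}$. Hence $h_k\leq K(\Lambda_k+\sqrt{\Lambda_k})$. The differences $p^0_i-p^0_j$ lie in $[-D,D]$ and have mean zero for the weights $A_{ij}$. By convexity of the exponential, $\Lambda_0\leq\log\cosh D\leq\min\{D,D^2\}$. Lemma~\ref{lem:log} now gives $h_k\leq Kq^kD$. Fix an arc $(a,b)$ of $C$. As the differences sum to zero along $C$,
\begin{equation}\label{eq:delta}
\delta_k:=\abs{p^k_a-p^k_b}\leq nh_k\leq Kq^kD\enspace.
\end{equation}

For a matrix $B$, let $\hat B$ be the matrix of order $n-1$ obtained by adding row $b$ to row $a$, adding column $b$ to column $a$, and deleting row and column $b$. For a vector $v$, let $\hat v$ be $v$ without its coordinate $b$. Merging preserves irreducibility and maps circulations to circulations. In particular, the implicit HOTS map $\hat T$ of $\hat A$ has the fixed point $0$, modulo constants.

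Let $\tau=\tau(A(p^k))$ and $F=\diag(\tau)A(p^k)$. Since $\log\tau=2(p^{k+1}-p^k)$, we have $\abs{\log(\tau_a/\tau_b)}\leq2(\delta_k+\delta_{k+1})$. Hence the matrices $B'=\diag(\hat\tau)^{-1}\hat F$ and $\hat A(\hat p^k)$ agree entrywise within a factor $e^{4(\delta_k+\delta_{k+1})}$. As $\hat F$ is a circulation, $\tau(B')$ is proportional to $\hat\tau$. Corollary~\ref{cor:pert} and~\eqref{eq:delta} give
\[
\hn{\hat p^{k+1}-\hat T(\hat p^k)}\leq4n(\delta_k+\delta_{k+1})\leq Kq^kD\enspace.
\]

Choose $N\geq1$ such that $K_{n-1}q_{n-1}^N\leq1/2$. The map $\hat T$ is $n$-Lipschitz by Proposition~\ref{prop:step}, so $\hn{\hat p^{k+N}-\hat T^N(\hat p^k)}\leq Kq^kD$. By the induction hypothesis,
\[
\hn{\hat p^{k+N}}\leq\tfrac12\hn{\hat p^k}+Kq^kD\enspace.
\]
We also have $\hn{\hat p^k}\leq n^ND$ for $k<N$. Take $q_n\in[q,1)$ with $q_n^N\geq3/4$. By induction on $k$, $\hn{\hat p^k}\leq\max\{4K,2n^N\}\,q_n^kD$. We conclude with $\hn{p^k}\leq\hn{\hat p^k}+\delta_k$.
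\end{proof}

\begin{remark}
The contraction bound of~\cite{Fercoq} in Hilbert's metric requires a positive matrix and depends on its cross-ratios. Theorem~\ref{thm:uniform} is uniform over all irreducible matrices, however close to reducible. Its proof gives poor constants, and we do not know whether $1/(1-q_n)$ can be taken polynomial in $n$.
\end{remark}

\section{The effective implicit HOTS algorithm}
\label{sec:eff}

Now let $A\neq0$ be any nonnegative matrix of order $n$ and let $1/2<\alpha<1$. The effective model~\cite{Tomlin,Fercoq} uses the irreducible matrix
\[
A'=\begin{bmatrix}A&\one\\\one^T&0\end{bmatrix}
\]
and asks for a circulation of mass $1$ whose flow through the artificial node $n+1$ is $1-\alpha$. Set $t_{ij}=2\alpha-1$ on the arcs incident to this node and $t_{ij}=2\alpha-2$ on the other arcs. The additional constraint reads $\sum\rho_{ij}t_{ij}=0$, and the dual problem is the minimization of
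\[
\Theta(p,s)=\sum_{i,j}A'_{ij}e^{p_i-p_j+st_{ij}}\,,\qquad p\in\R^{n+1},\ s\in\R\enspace.
\]
In the notation of~\cite{Fercoq}, $1+\log\Theta(p,s)=\min_\mu\theta(p,\mu,s,-s)$. One can always reduce to $a=-b$ there by shifting $p_{n+1}$.

Let $X(p)=\sum_{i,j\leq n}A_{ij}e^{p_i-p_j}$ and $Y(p)=2\sum_{i\leq n}\cosh(p_i-p_{n+1})$. The minimum of $\Theta(p,\cdot)$ is attained at
\[
s(p)=\log\frac{(2-2\alpha)X(p)}{(2\alpha-1)Y(p)}\enspace.
\]
We set $\Phi(p)=\Theta(p,s(p))$ and $\Phi^*=\inf\Phi$. The function $\Phi$ is a constant multiple of $X^{2\alpha-1}Y^{2-2\alpha}$. A HOTS vector exists exactly when its infimum is attained.

\begin{algorithm}[ht]
\caption{Effective implicit HOTS algorithm}\label{alg:eff}
Choose any $p^0\in\R^{n+1}$. At iteration $k$, set
\[
B^k_{ij}=A'_{ij}e^{p^k_i-p^k_j+s(p^k)t_{ij}}\,,\qquad p^{k+1}=p^k+\tfrac12\log\tau(B^k)\enspace.
\]
\end{algorithm}

\begin{proposition}
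If a HOTS vector exists, then Algorithm~\ref{alg:eff} converges, modulo constants, to the minimizer of $\Phi$.
\end{proposition}

\begin{proof}
We work modulo constants. The function $\log\Phi$ is strictly convex, because $\log Y$ is. Its minimizer is thus unique and its sublevel sets are compact. If $B^k$ is a circulation, the gradient of the convex function $\Theta$ vanishes at $(p^k,s(p^k))$, and $p^k$ is the minimizer. Otherwise $\Phi(p^{k+1})<\Phi(p^k)$ by Theorem~\ref{thm:main}. As the iteration map is continuous, every limit point is the minimizer.
\end{proof}

The rate depends on an arithmetic property of $\alpha$. The reason is that a circulation of mass $1$ carried by one cycle $C$ sends a flow $0$ or $1/\abs C$ through the artificial node.

\begin{theorem}\label{thm:eff}
Let $\ell$ be the length of a longest cycle of the graph of $A'$, and let $\Delta$ be the distance from $1-\alpha$ to the set $\{0,\frac12,\frac13,\dots,\frac1\ell\}$. If $\Delta>0$, then for every $p^0$ and every $k$,
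\[
\Phi(p^{k+1})-\Phi^*\leq\Big(1-\frac{8\Delta^2}{1+8\Delta^2}\big(1-\cos(\pi/\ell)\big)\Big)\big(\Phi(p^k)-\Phi^*\big)\enspace.
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:key} to $B=B^k$. We have $\sum B_{ij}=\Phi(p^k)$, and $\sum B_{ij}t_{ij}=0$ by the choice of $s(p^k)$. Let $E=\Phi(p^k)-M$. Part (ii) of the lemma gives
\[
\Phi(p^{k+1})\leq\Theta(p^{k+1},s(p^k))\leq\Phi(p^k)-(1-\cos(\pi/\ell))\,E\enspace.
\]
It is therefore enough to prove that $M-\Phi^*\leq E/(8\Delta^2)$.

By part (i), for all $q$ and $\sigma$,
\begin{equation}\label{eq:h}
\Theta(p^k+q,s(p^k)+\sigma)\geq h(\sigma):=\sum_CM_Ce^{\sigma t_C}\enspace.
\end{equation}
Here $t_C=2/\abs C-2(1-\alpha)$ if $C$ visits the artificial node, and $t_C=-2(1-\alpha)$ otherwise. So $\abs{t_C}\geq\delta:=2\Delta$. Let $U=\sum_{t_C>0}M_Ct_C$, $V=\sum_{t_C<0}M_C\abs{t_C}$ and $\bar t=(U-V)/M$. The function $t\mapsto(e^{\sigma t}-1)/t$ is nondecreasing and $U+V\geq\delta M$. Hence, for all $\sigma$,
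\begin{align*}
h(\sigma)-M&\geq\frac{U(e^{\sigma\delta}-1)+V(e^{-\sigma\delta}-1)}{\delta}\geq-\frac{(\sqrt U-\sqrt V)^2}{\delta}\\
&\geq-\frac{(U-V)^2}{\delta(U+V)}\geq-\frac{M\bar t^{\,2}}{\delta^2}\enspace.
\end{align*}
By~\eqref{eq:h}, we get $M-\Phi^*\leq M\bar t^{\,2}/\delta^2$.

To bound $\bar t$, we use Hoeffding's lemma~\cite{Hoeffding}: a centered random variable $Z$ with values in an interval of length $1$ satisfies $\mathbb E\,e^{\sigma Z}\leq e^{\sigma^2/8}$. Together with Jensen's inequality and~\eqref{eq:h} for $q=0$, it gives
\[
Me^{\sigma\bar t}\leq h(\sigma)\leq\sum_{i,j}B_{ij}e^{\sigma t_{ij}}\leq(M+E)\,e^{\sigma^2/8}\enspace.
\]
Taking $\sigma=4\bar t$, we obtain $2\bar t^{\,2}\leq\log(1+E/M)\leq E/M$. Thus $M-\Phi^*\leq E/(2\delta^2)=E/(8\Delta^2)$.
\end{proof}

The theorem can only fail to apply for $\alpha=\frac23,\frac34,\frac45,\dots$ None of these values can be included. For $\alpha=\frac34$, the matrix below is the one used in~\cite{Fercoq} to show that the dual function may be unbounded.

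\begin{counterex}
Let $\alpha=1-1/m$, where $m\geq3$ is an integer. There is no $q<1$ such that $\Phi(p^1)-\Phi^*\leq q(\Phi(p^0)-\Phi^*)$ for all $p^0$ and all positive matrices of order $m-1$.
\end{counterex}

\begin{proof}
Let $A$ be the adjacency matrix of a directed path with $n=m-1$ nodes. Suppose that the inequality holds for $A+\eta\one\one^T$ for all $\eta>0$. The function $\Phi$ and the iteration map are continuous in $(p,\eta)$ for $\eta\geq0$. As $\Phi$ is nondecreasing in $\eta$, its infimum also converges when $\eta\to0$. So the inequality holds for $A$, and $\Phi(p^k)-\Phi^*$ decays geometrically.

The graph of $A'$ has a cycle $C$ of length $m$, and $t_C=0$. The product of the entries of $B^k$ along $C$ is thus $1$, and
\begin{equation}\label{eq:resonant}
\Phi(p^k)-m=\sum_{(i,j)\in C}\phi(\log B^k_{ij})+\sum_{(i,j)\notin C}B^k_{ij}\enspace.
\end{equation}
This identity holds at any point, so $\Phi>m$ everywhere. For any $s$, we can choose $p$ so that the terms of $\Theta(p,s)$ along $C$ are all equal to $1$. Every other arc forms, with a part of $C$, a shorter cycle $C'$ through the artificial node. Its term is then $e^{s\abs{C'}t_{C'}}$, with $t_{C'}>0$. Letting $s\to-\infty$ shows that $\Phi^*=m$.

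By~\eqref{eq:resonant}, $B^k$ converges geometrically to $1_C$. As $\tau$ is polynomial and $\tau(1_C)=\one$, the steps $p^{k+1}-p^k$ are summable. So $p^k$ converges to a point where $\Phi=m$, a contradiction.
\end{proof}

\section{An application to nonreversible Markov chains}
\label{sec:dv}

Consider an irreducible continuous-time Markov chain on $n\geq2$ states, with jump rates $Q_{ij}$ for $i\neq j$ and stationary distribution $\nu$. The large deviations of its occupation measure are governed by the Donsker--Varadhan rate function~\cite{DV}
\[
I(\mu)=\sup_{v>0}\ \sum_{i\neq j}\mu_iQ_{ij}\Big(1-\frac{v_j}{v_i}\Big)\enspace.
\]
The reversible chain with rates $\frac12(Q_{ij}+\nu_jQ_{ji}/\nu_i)$ has the explicit rate function
\[
I_{\mathrm{rev}}(\mu)=\frac12\sum_{i\neq j}\nu_iQ_{ij}\Big(\sqrt{\mu_i/\nu_i}-\sqrt{\mu_j/\nu_j}\Big)^2\enspace.
\]
Bierkens~\cite[Proposition 3.2]{Bierkens}, following work of Rey-Bellet and Spiliopoulos on diffusions~\cite{RBS}, proved that $I\geq I_{\mathrm{rev}}$. This is one of the arguments in favor of nonreversible sampling. Kaiser, Jack and Zimmer~\cite[Proposition 2.2]{KJZ} bounded $I$ from above by $I_{\mathrm{rev}}$ plus a correction term. At the level of quadratic forms, decompositions into short cycles are known to imply a sector condition, see~\cite{Mathieu}. Lemma~\ref{lem:key} gives the optimal multiplicative bound for the whole rate function.

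\begin{theorem}\label{thm:dv}
Suppose that the stationary flow $(\nu_iQ_{ij})_{i\neq j}$ is a positive combination of cycles of length at most $\ell$, which always holds with $\ell=n$. Then for every probability vector $\mu$,
\[
I(\mu)\leq\frac{I_{\mathrm{rev}}(\mu)}{1-\cos(\pi/\ell)}\enspace.
\]
For every $\ell\geq2$, equality holds for some chain and some $\mu\neq\nu$.
\end{theorem}

\begin{proof}
As $I$ is lower semicontinuous and $I_{\mathrm{rev}}$ is continuous, we may assume $\mu>0$. Let $A_{ij}=\mu_iQ_{ij}$ for $i\neq j$ and $A_{ii}=0$. Setting $v=e^{-p}$ gives $I(\mu)=\theta(0)-\theta^*$. The vector $\tau(A)$ is proportional to $\nu/\mu$, so $\diag(\tau(A))A$ is proportional to the stationary flow. Expanding the square and using conservation of this flow, we find $I_{\mathrm{rev}}(\mu)=\theta(0)-\theta(T(0))$. By Lemma~\ref{lem:key},
\[
I_{\mathrm{rev}}(\mu)\geq(1-\cos(\pi/\ell))(\theta(0)-M)\geq(1-\cos(\pi/\ell))\,I(\mu)\enspace.
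\]

Now consider the chain on $\mathbb Z/\ell\mathbb Z$ that jumps from $j$ to $j+1$ at rate $1$, and let $\mu_j$ be proportional to $\sin^2(\pi j/\ell)$. Taking $v_j=\eta^j$ for $1\leq j\leq\ell$ and letting $\eta\to0$ shows that $I(\mu)=1$. The computation at the end of the proof of Lemma~\ref{lem:cyclic} gives $I_{\mathrm{rev}}(\mu)=1-\cos(\pi/\ell)$.
\end{proof}

For instance, if the stationary flow of a sampler is made of cycles of length at most $3$, its rate function is at most twice that of the reversible chain. With cycles of length at most $4$, such as the faces of a square grid, the factor is $2+\sqrt2$. These bounds hold for any number of states and any target distribution.

\begin{thebibliography}{99}

\bibitem{AMO} R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin, \emph{Network Flows}, Prentice Hall, 1993.

\bibitem{AGN} M.~Akian, S.~Gaubert, and L.~Ninove, \emph{Multiple equilibria of nonhomogeneous Markov chains and self-validating web rankings}, arXiv:0712.0469, 2007.

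\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo, \emph{Near-linear convergence of the Random Osborne algorithm for matrix balancing}, arXiv:2004.02837, 2020.

\bibitem{AT} V.~Anantharam and P.~Tsoucas, \emph{A proof of the Markov chain tree theorem}, Statist. Probab. Lett., 8 (1989).

\bibitem{Bierkens} J.~Bierkens, \emph{Non-reversible Metropolis--Hastings}, Stat. Comput., 26 (2016); arXiv:1401.8087.

\bibitem{BrinPage} S.~Brin and L.~Page, \emph{The anatomy of a large-scale hypertextual web search engine}, Computer Networks and ISDN Systems, 30 (1998).

\bibitem{CAD} X.~Cai, J.~M. Altschuler, and J.~Diakonikolas, \emph{Near-linear runtime for a classical matrix preconditioning algorithm}, arXiv:2503.16312, 2025.

\bibitem{CKLPPS} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva, \emph{Maximum flow and minimum-cost flow in almost-linear time}, in Proc. FOCS, 2022.

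\bibitem{CMTV} M.~B. Cohen, A.~Madry, D.~Tsipras, and A.~Vladu, \emph{Matrix scaling and balancing via box constrained Newton's method and interior point methods}, in Proc. FOCS, 2017.

\bibitem{DELL} J.~Dolbeault, M.~J. Esteban, A.~Laptev, and M.~Loss, \emph{Magnetic rings}, J. Math. Phys., 59 (2018).

\bibitem{DV} M.~D. Donsker and S.~R.~S. Varadhan, \emph{Asymptotic evaluation of certain Markov process expectations for large time, I}, Comm. Pure Appl. Math., 28 (1975).

\bibitem{EHRS} B.~C. Eaves, A.~J. Hoffman, U.~G. Rothblum, and H.~Schneider, \emph{Line-sum-symmetric scalings of square nonnegative matrices}, Math. Programming Stud., 25 (1985).

\bibitem{FTT} K.~Fan, O.~Taussky, and J.~Todd, \emph{Discrete analogs of inequalities of Wirtinger}, Monatsh. Math., 59 (1955).

\bibitem{Fercoq} O.~Fercoq, \emph{Convergence of Tomlin's HOTS algorithm}, arXiv:1205.6727, 2012.

\bibitem{GP} P.~Galashin and P.~Pylyavskyy, \emph{$R$-systems}, Selecta Math., 25 (2019); arXiv:1709.00578.

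\bibitem{He} K.~He, \emph{Global Sinkhorn convergence and spectral stability of matrix scaling}, arXiv:2611.08963, 2026.

\bibitem{HS} D.~S. Hochbaum and J.~G. Shanthikumar, \emph{Convex separable optimization is not much harder than linear optimization}, J. ACM, 37 (1990).

\bibitem{Hoeffding} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc., 58 (1963).

\bibitem{KJZ} M.~Kaiser, R.~L. Jack, and J.~Zimmer, \emph{Acceleration of convergence to equilibrium in Markov chains by breaking detailed balance}, J. Stat. Phys., 168 (2017); arXiv:1611.06509.

\bibitem{KM} A.~V. Karzanov and S.~T. McCormick, \emph{Polynomial methods for separable convex optimization in unimodular linear spaces with applications}, SIAM J. Comput., 26 (1997).

\bibitem{KS} R.~B. Kellogg and A.~B. Stephens, \emph{Complex eigenvalues of a non-negative matrix with a specified graph}, Linear Algebra Appl., 20 (1978).

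\bibitem{Lenhard} H.-C. Lenhard, \emph{Verallgemeinerung und Versch\"arfung der Erd\"os--Mordellschen Ungleichung f\"ur Polygone}, Arch. Math., 12 (1961).

\bibitem{Mathieu} P.~Mathieu, \emph{Carne--Varopoulos bounds for centered random walks}, Ann. Probab., 34 (2006).

\bibitem{MG} L.~Maystre and M.~Grossglauser, \emph{Fast and accurate inference of Plackett--Luce models}, in Proc. NIPS, 2015.

\bibitem{OCinneide} C.~A. O'Cinneide, \emph{Entrywise perturbation theory and error analysis for Markov chains}, Numer. Math., 65 (1993).

\bibitem{Osborne} E.~E. Osborne, \emph{On pre-conditioning of matrices}, J. ACM, 7 (1960).

\bibitem{ORY} R.~Ostrovsky, Y.~Rabani, and A.~Yousefi, \emph{Matrix balancing in $L_p$ norms: bounding the convergence rate of Osborne's iteration}, in Proc. SODA, 2017.

\bibitem{RBS} L.~Rey-Bellet and K.~Spiliopoulos, \emph{Irreversible Langevin samplers and variance reduction: a large deviations approach}, Nonlinearity, 28 (2015).

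\bibitem{Tomlin} J.~A. Tomlin, \emph{A new paradigm for ranking pages on the World Wide Web}, in Proc. WWW, 2003.

\end{thebibliography}

\end{document}
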